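\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ex}{ex}

\title{Optimal trade-offs between edges and samples\\ in Gaussian tree approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a tree that approximates an arbitrary $d$-variate Gaussian within $\eps$ of the best tree, in KL divergence, takes about $d^2/\eps^2$ samples. When the Gaussian is itself a tree, about $d/\eps$ samples suffice. We ask how much of this gap remains if the estimator may use $k$ more edges than a tree has. For every $0\le k\le d$, we show that the optimal sample complexity is
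\[
\Theta\Big(\frac{d^2\log d}{\eps\,(k+\eps)}\Big).
\]
Thus one extra edge replaces $1/\eps^2$ by $1/\eps$, and any fixed percentage of extra edges closes the gap up to a constant factor. The upper bound is attained in polynomial time by greedily correcting the Chow-Liu tree, with no assumption on the covariance matrix. The lower bound also applies to estimators that return Bayesian networks.
\end{abstract}

\section{Introduction}

Tree-structured graphical models are popular because they are small, easy to fit and easy to compute with. They are often applied to data that no tree describes exactly, and the goal is then to do nearly as well as the best tree. The Chow-Liu algorithm \cite{CL68} is the standard method. For a Gaussian $P$ on $\mathbb{R}^d$, Wang, Gao, Tai, Aragam and Bhattacharyya \cite{WGTAB24} determined its sample complexity up to logarithmic factors and showed that no other algorithm does better. A tree with excess KL divergence at most $\eps$ can be found from $\widetilde\Theta(d/\eps)$ samples if $P$ is tree-structured (the \emph{realizable} setting), and from $\widetilde\Theta(d^2/\eps^2)$ samples in general (the \emph{non-realizable} setting).

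Their non-realizable lower bound has a curious feature. The hard distribution consists of $d/3$ independent triangles with nearly equal correlations, and a tree must drop an edge from each. Dropping the wrong edge costs about $\eps/d$ per triangle. Keeping all three edges of a single triangle, however, gains a constant, which for small $\eps$ pays for all the mistakes together. So this lower bound relies on an edge budget of exactly $d-1$, a constraint that a user who only wants a sparse model has little reason to enforce.

We therefore keep the best tree as the benchmark and allow the estimator $d-1+k$ edges. This raises three questions:
\begin{enumerate}
\item (One extra edge) Does a single edge remove the $1/\eps^2$ rate for every Gaussian?
\item (Many extra edges) How many edges are needed to reach the realizable sample complexity?
\item (Optimality) What is the best possible trade-off between edges and samples in between?
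\end{enumerate}

\subsection{Our Contributions}

We observe $n$ i.i.d.\ samples from $P=\N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix. With probability at least $2/3$, we must return a Gaussian graphical model with at most $d-1+k$ edges whose KL divergence from $P$ exceeds that of the best tree by at most $\eps$. For $d\ge128$, all $k\ge0$, and $\eps$ up to a small constant times $d$, we show that
\begin{equation}\label{eq:main}
n=\Theta\Big(\frac{d^2\log d}{\eps\,(\min\{k,d\}+\eps)}\Big)
\end{equation}
samples are necessary and sufficient, with universal constants. We describe the consequences for $\eps\le1$.

\paragraph{One Extra Edge}
With $k=1$, the sample complexity falls from $\Theta(d^2\log d/\eps^2)$ to $\Theta(d^2\log d/\eps)$.

\paragraph{Many Extra Edges}
For $1\le k\le d$, the sample complexity is $\Theta(d^2\log d/(k\eps))$. With $1.01d$ edges in total, for example, one can compete with the best tree for every Gaussian at the realizable rate $d\log d/\eps$. The estimators run in polynomial time and take only the data and $k$ as input.

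\paragraph{Optimality}
The lower bound also holds for estimators that return a Bayesian network with $d-1+k$ edges. For $k\le d$, it holds even if the estimator returns only an undirected graph and receives the best parameters for free. At $k=0$ this removes the logarithmic gap in the non-realizable bounds of \cite{WGTAB24}.

\subsection{Other Related Work}

\paragraph{Learning Tree-structured Distributions}
Finite-sample guarantees for Chow-Liu over finite alphabets were given in \cite{BGPV21,DP21}, and the quadratic gap between the two settings appears in \cite{BGPV21}. The Gaussian rates were obtained independently by Gayen, Kale and Sen \cite{GKS24}.\footnote{The arXiv version of \cite{GKS24} displays the logarithm in its non-realizable upper bound as an additive term. Theorem~\ref{thm:lb} shows that it must be a factor. Their rate $\widetilde\Theta(d^2/\eps^2)$ is unaffected.} All of these works return a tree. For finite alphabets, \cite{BGJSV24} gives an inefficient improper learner that uses $\widetilde O(d/\eps)$ samples, and an efficient one that uses $\widetilde O(d^4/\eps^4)$ samples in the non-realizable setting and returns a mixture of exponentially many trees. Gaussian models with a small feedback vertex set, another small enlargement of the class of trees, are studied in \cite{LW13}. We are not aware of earlier bounds that depend on the number of extra edges.

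\paragraph{Aggregation and Greedy Fitting}
It is well known that leaving a non-convex class can turn a slow rate into a fast one \cite{JRT08,Aud07}. Audibert's star estimator \cite{Aud07} searches the segments from the empirical risk minimizer to all other models. Applied to tree precision matrices, it would search exponentially many segments and could double the number of edges. Our one-edge algorithm borrows this idea, restricted to single edge swaps. Our many-edge algorithm combines forward selection \cite{Dem72} with iterative proportional scaling \cite{SK86}. General guarantees for greedy methods with relaxed sparsity, such as \cite{SSZ10}, depend on a norm bound or a restricted condition number, and neither is available here.

\paragraph{Technical Tools}
Daskalakis and Pan \cite{DP17} showed that any two tree distributions have a common factorization with at most six variables per factor. Our upper bound uses a four-variable version of this idea. Our lower bound uses the determinantal Sidorenko inequality of Csikv\'ari and Szegedy \cite{CS18}.

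\section{Preliminaries and Tools}\label{sec:prelim}

\paragraph{Notation}
Throughout, $d\ge4$, all Gaussians are centered, and $\lesssim,\gtrsim$ hide universal constants. We write $k\wedge d=\min\{k,d\}$ and identify a graph with its edge set. For symmetric matrices, $\ip AB=\tr(AB)$. The principal submatrix of $A$ on $S\subseteq[d]$ is $A_S$, and $A_S^{-1}$ means $(A_S)^{-1}$. For an $S\times S$ matrix $B$, the $d\times d$ matrix $[B]$ is $B$ padded with zeros. We abbreviate $\kl{\N(0,\Gamma)}{\N(0,\Gamma')}$ to $\kl{\Gamma}{\Gamma'}$.

\paragraph{Graphical Models and Excess Divergence}
The Gaussian $\N(0,\Theta^{-1})$ is Markov to an undirected graph $G$ if $\Theta_{uv}=0$ for all distinct non-adjacent $u,v$. Let $\mathcal M_k$ be the set of Gaussians that are Markov to some graph with at most $d-1+k$ edges. For a spanning tree $T$, let $P_T$ minimize $\kl PQ$ over Gaussians $Q$ Markov to $T$. The \emph{excess divergence} of $Q$, which may be negative, is
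\[
\ex(Q)=\kl PQ-\min_T\kl P{P_T}.
\]

\paragraph{The Gaussian Loss}
Let $L_\Gamma(\Theta)=\frac12(\ip\Gamma\Theta-\log\det\Theta)$. This is affine in $\Gamma$, and for $\Gamma\succ0$,
\begin{equation}\label{eq:loss}
\kl\Gamma{\Theta^{-1}}=L_\Gamma(\Theta)-\tfrac12(d+\log\det\Gamma)=\tfrac12\sum_i\phi(\mu_i),
\qquad \phi(\mu)=\mu-1-\log\mu,
\end{equation}
where the $\mu_i$ are the eigenvalues of $\Gamma\Theta$. Let $\hS=\frac1n\sum_{i}X^{(i)}X^{(i)\top}$ be the sample covariance and $\wh L=L_{\hS}$ the empirical loss.

\paragraph{The Chow-Liu Estimator}
The minimizer of $\wh L$ among precision matrices supported on a tree $T$ is
\begin{equation}\label{eq:mle}
\wh\Theta_T=\diag(\hS)^{-1}+\sum_{e\in T}J_e,
\qquad J_e=\big[\hS_e^{-1}-\diag(\hS_e)^{-1}\big].
\end{equation}
The Chow-Liu tree $\wh T$ minimizes $\wh L(\wh\Theta_T)$ over $T$. It is a maximum spanning tree for the empirical mutual informations \cite{CL68}. We write $\Theta_0=\wh\Theta_{\wh T}$.

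\paragraph{Refitting a Marginal}
For $\Theta\succ0$, $\Gamma=\Theta^{-1}$ and $|S|\le4$, define
\[
\mathrm{Fit}(\Theta,S)=\Theta+\big[\hS_S^{-1}-\Gamma_S^{-1}\big].
\]
This is a step of iterative proportional scaling. It replaces the marginal on $S$ by $\N(0,\hS_S)$ and keeps the conditional law of the other variables. The result is positive definite, and all new edges lie inside $S$.

\section{Learning with Extra Edges}\label{sec:main}

A heuristic calculation suggests the rate. Let $t=\sqrt{(\log d)/n}$. When two competing edges have correlations near $x$, Chow-Liu may choose the worse one and lose about $xt$. This can happen $d$ times. Keeping both edges gains about $x^2$, and we can do so $k$ times. The worst case is
\[
\max_{0\le x\le1}\,(dxt-kx^2)\asymp\min\{dt,\ d^2t^2/k\},
\]
which corresponds to \eqref{eq:main}. For the upper bound, we must show that every error of Chow-Liu comes with such a gain, although different gains may overlap and $\Sigma$ may be arbitrarily ill-conditioned. For the lower bound, we must show that no arrangement of cycles gains more.

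\subsection{Upper Bounds}

For $k=0$ we return $\N(0,\Theta_0^{-1})$. For $1\le k\le5$ we use Algorithm~\ref{alg:one}, which adds at most one edge. For $k\ge6$ we use Algorithm~\ref{alg:many}, which adds at most six edges per round.

\begin{algorithm}[ht]
\caption{\texttt{One-Edge} algorithm}\label{alg:one}
\textbf{Input:} $n$ i.i.d.\ samples.
\begin{enumerate}
\item Compute $\wh T$ and $\Theta_0$.
\item Form the following candidates:
\begin{enumerate}
\item $\mathrm{Fit}(\Theta_0,e)$ for every pair of nodes $e$;
\item $\Theta_0+s(J_e-J_f)$ for every $e\notin\wh T$ and $f\in\wh T$ such that $\wh T-f+e$ is a tree,\\ with $s\in[0,1]$ chosen to minimize $\wh L$.
\end{enumerate}
\item Let $\wh\Theta$ be a candidate with the smallest $\wh L$.
\end{enumerate}
\textbf{Output:} $\wh P=\N(0,\wh\Theta^{-1})$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Greedy-Fit} algorithm}\label{alg:many}
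\textbf{Input:} $n$ i.i.d.\ samples and a budget $k\ge6$.
\begin{enumerate}
\item Compute $\Theta_0$ and let $m=\lfloor k/6\rfloor\wedge d$.
\item For $j=1,\dots,m$:
\begin{enumerate}
\item with $\Gamma=\Theta_{j-1}^{-1}$, find a set $S$ of four nodes that maximizes $\kl{\hS_S}{\Gamma_S}$;
\item let $\Theta_j=\mathrm{Fit}(\Theta_{j-1},S)$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $\wh P=\N(0,\wh\Theta^{-1})$ with $\wh\Theta=\Theta_m$.
\end{algorithm}

The candidates in step 2(b) of Algorithm~\ref{alg:one} are convex combinations of two tree precision matrices, so they are positive definite. Since $\ip{\hS}{J_e}=0$, each line search maximizes a polynomial of degree at most four. Counting this as one operation, the running time is $O(nd^2+(1+k\wedge d)d^4)$.

\begin{theorem}\label{thm:ub}
Let $P=\N(0,\Sigma)$ with $\Sigma\succ0$, and let $k\ge0$, $0<\eps\le d$ and $0<\delta<1$. If
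\[
n\gtrsim\frac{d^2}{\eps\,(k\wedge d+\eps)}\log\frac d\delta,
\]
then the output $\wh P\in\mathcal M_k$ satisfies
\[
\kl P{\wh P}\le\min_T\kl P{P_T}+\eps
\]
with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:ub}. Its main step bounds the error of the Chow-Liu tree by $O(dt\sqrt{\bar g}+dt^2)$, where $\bar g$ is the average decrease of $\wh L$ per round. The $m$ rounds recover about $m\bar g$, so the net excess is $O(d^2t^2/m)$ whatever $\bar g$ is. If $\bar g$ is small, then some iterate nearly matches all four-variable marginals of the data. We use that iterate in place of $P$ to compare $\wh T$ with the best tree. This helps because the iterate, unlike $P$, is close to a tree.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lb}
Let $d\ge128$, $k\ge0$ and $0<\eps\le2^{-13}d$. Suppose that an estimator using $n$ samples solves one of the following tasks with probability at least $2/3$ for every Gaussian $P$:
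\begin{enumerate}
\item[(a)] return $\wh P\in\mathcal M_k$ with $\ex(\wh P)\le\eps$;
\item[(b)] return a Gaussian Bayesian network $\wh P$ with at most $d-1+k$ edges and $\ex(\wh P)\le\eps$;
\item[(c)] for $k\le d$, return an undirected graph $\wh G$ with at most $d-1+k$ edges such that some Gaussian $Q$ Markov to $\wh G$ has $\ex(Q)\le\eps$.
\end{enumerate}
Then
\[
n\gtrsim\frac{d^2\log d}{\eps\,(k\wedge d+\eps)}.
\]
\end{theorem}

The hard covariance matrix is a convex combination of two matrices. One has all correlations equal to $x$. The other, which has weight about $(k+\eps)/d$, belongs to a Markov chain in an unknown order with correlation $x$ on its edges. The loss is affine in the covariance, so the two parts can be treated separately. On the first part, the inequality of \cite{CS18} shows that no model in $\mathcal M_k$ beats a tree by more than $kx^2$. A successful estimator must therefore find most of the chain, whose signal has been diluted. The proof is in Appendix~\ref{app:lb}.

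\section{Comparison and Discussion}

The realizable and non-realizable rates of \cite{WGTAB24} are the values of \eqref{eq:main} at $k=d$ and $k=0$. In the worst case, then, a budget of $\Theta(d)$ extra edges is worth as much as the assumption that $P$ is a tree. For $\eps\le1$ no budget of $o(d)$ edges is. Budgets beyond $d$ do not improve the rate further.

It is also instructive to compare with estimating all of $\Sigma$, which takes $\Theta(d^2/\eps)$ samples. As noted in \cite{GKS24}, finding a good tree is harder than this by a factor of about $1/\eps$. Theorem~\ref{thm:ub} shows that a single edge removes this factor.

Two questions remain open. Our estimators are undirected, and orienting them may require many more edges. We do not know whether a Bayesian network with $d-1+k$ edges can attain the bound in Theorem~\ref{thm:lb}(b) for all $k\ge1$. It would also be interesting to obtain the trade-off over finite alphabets, where even computing the marginals of a model with many cycles can be hard.

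\appendix
\section{Proofs of Section~\ref{sec:main}}

\subsection{Preliminaries}

We use two elementary inequalities:
\begin{equation}\label{eq:phi}
\phi(\mu)\ge(\sqrt\mu-1)^2\quad(\mu>0),\qquad \phi(\mu)\le(\mu-1)^2\quad(\mu\ge\tfrac12).
\end{equation}
Since the loss is affine in the covariance,
\begin{equation}\label{eq:change}
L_\Gamma(\Theta)-L_\Gamma(\Theta')=\wh L(\Theta)-\wh L(\Theta')+\tfrac12\ip{\Gamma-\hS}{\Theta-\Theta'}.
\end{equation}

Call a symmetric matrix $\Delta$ \emph{local} if it is supported on $S\times S$ for some $S$ with $|S|\le4$. For any symmetric $\Delta$, let $\|\Delta\|_\Gamma$ be the nuclear norm of $\Gamma^{1/2}\Delta\Gamma^{1/2}$. For local $\Delta$, this is the sum of the absolute eigenvalues of $\Gamma_S\Delta_S$. Call $\Gamma$ \emph{$t$-accurate} if
\[
(1-t)\hS_S\preceq\Gamma_S\preceq(1+t)\hS_S\qquad\text{whenever }|S|\le4.
\]
The matrix $\hS$ may be singular, but these submatrices are almost surely positive definite when $n\ge4$.

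\begin{lemma}\label{lem:local}
Let $\Delta$ be local, supported on $S\times S$, and let $\Gamma\succ0$.
\begin{enumerate}
\item[(i)] If $\Gamma$ is $t$-accurate, then $|\ip{\Gamma-\hS}\Delta|\le t\|\Delta\|_{\hS}$.
\item[(ii)] If $\hS_S\preceq b\,\Gamma_S$, then $\|\Delta\|_{\hS}\le b\|\Delta\|_\Gamma$.
\item[(iii)] $\|J_e\|_{\hS}\le2$ for every pair $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the matrix $\hS_S^{-1/2}(\Gamma_S-\hS_S)\hS_S^{-1/2}$ has operator norm at most $t$, and the operator and nuclear norms are dual. For (ii), write $\hS_S^{1/2}=B\Gamma_S^{1/2}$ and note that $\|B\|_{\mathrm{op}}^2\le b$. For (iii), the eigenvalues of $\hS_e(J_e)_e$ are plus and minus the sample correlation of $e$.
\end{proof}

\begin{lemma}[Accuracy of small marginals]\label{lem:conc}
Let $0<t\le1/5$. If $n\gtrsim t^{-2}\log(d/\delta)$, then $\Sigma$ is $t$-accurate with probability at least $1-\delta$.
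\end{lemma}
\begin{proof}
Fix $S$ with $|S|=4$. The singular values of an $n\times4$ standard Gaussian matrix lie within $2+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite{DS01}. Take $u^2=2\log(2d^4/\delta)$ and $n\ge9(2+u)^2/t^2$. The eigenvalues of $\Sigma_S^{-1}\hS_S$ then lie in $[(1-t/3)^2,(1+t/3)^2]$, so their reciprocals lie in $[1-t,1+t]$. A union bound over $S$ finishes the proof.
\end{proof}

\begin{lemma}[One refitting step]\label{lem:fit}
Let $\Gamma=\Theta^{-1}$, $|S|\le4$, $U=\mathrm{Fit}(\Theta,S)-\Theta$ and $g=\kl{\hS_S}{\Gamma_S}$. Then
\[
\wh L(\Theta)-\wh L(\Theta+U)=g\qquad\text{and}\qquad\|U\|_{\hS}\le6\sqrt g+2g.
\]
If $g\le1/16$, then $\hS_S\preceq2\Gamma_S$. If $g\le1/400$, then $(1-4\sqrt g)\hS_S\preceq\Gamma_S\preceq(1+4\sqrt g)\hS_S$.
\end{lemma}
\begin{proof}
Let $\mu_i$ be the eigenvalues of $\Gamma_S^{-1}\hS_S$. We have $\ip{\hS}U=\sum_i(1-\mu_i)$ and $\det(I+\Gamma U)=\prod_i\mu_i^{-1}$, which gives the identity. Put $y_i=|\sqrt{\mu_i}-1|$. By \eqref{eq:phi}, $\sum_iy_i^2\le2g$, so
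\[
\|U\|_{\hS}=\sum_i|\mu_i-1|\le\sum_i(2y_i+y_i^2)\le2\sqrt{8g}+2g.
\]
If $g\le1/16$, then $\mu_i\le(1+8^{-1/2})^2<2$. If $g\le1/400$, then $y_i\le\sqrt{2g}<1/10$, and hence $|\mu_i^{-1}-1|\le\frac52y_i\le4\sqrt g$.
\end{proof}

\subsection{Comparing Two Trees}

The next lemma splits the difference of two tree precision matrices into local pieces. The pieces are small whenever some Gaussian is close to both trees. The first half of the proof is a variant of the ordering lemma in \cite{DP17}. The second half is the Gaussian case of the triangular coupling argument behind Talagrand's inequality \cite{Tal96}.

\begin{lemma}\label{lem:two}
Let $\Theta,\Theta'\succ0$ be supported on two spanning trees. Let $\Gamma\succ0$ and
\[
K=\kl\Gamma{\Theta^{-1}}+\kl\Gamma{\Theta'^{-1}}.
\]
Then $\Theta'-\Theta=\sum_{v=1}^d\Delta_v$ for local matrices $\Delta_v$ with
\[
\sum_v\|\Delta_v\|_\Gamma\le4\sqrt{dK}+2K.
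\]
\end{lemma}
\begin{proof}
We run Cholesky elimination on both matrices in a common order. Suppose that $p\ge2$ nodes remain and that the two Schur complements are supported on spanning trees of these nodes. The degrees in the two trees sum to $4(p-1)$, so some node $v$ has total degree at most three. Its degree is at least one in each tree, hence at most two in each. Eliminating $v$ deletes it from each tree and, if it has two neighbours there, joins them. So both new Schur complements are again supported on spanning trees. The two Cholesky columns $r_v,r_v'$ created in this step are supported on $v$ and its neighbours, which make at most four nodes in total.

Relabel the nodes in the order of elimination. Then $\Theta=RR^\top$ and $\Theta'=R'R'^\top$, where $R,R'$ are lower triangular with positive diagonals and columns $r_v,r_v'$. The matrices $\Delta_v=r_v'r_v'^\top-r_vr_v^\top$ are local and sum to $\Theta'-\Theta$.

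Let $\Gamma^{-1}=ZZ^\top$ be the Cholesky factorization in the same order, with columns $z_v$. Write $|w|^2=w^\top\Gamma w$, so that $|w|$ is the Euclidean length of $Z^{-1}w$ and $|z_v|=1$. The matrix $B=Z^{-1}R$ is lower triangular with positive diagonal. By \eqref{eq:loss} and \eqref{eq:phi},
\[
2\kl\Gamma{\Theta^{-1}}=\sum_{u\ne v}B_{uv}^2+\sum_v\phi(B_{vv}^2)\ge\|B-I\|_F^2=\sum_v|r_v-z_v|^2.
\]
The same holds for $\Theta'$. With $y_v=|r_v-z_v|$ and $y_v'=|r_v'-z_v|$, we obtain $\sum_v(y_v^2+y_v'^2)\le2K$. Expanding $r_v=z_v+(r_v-z_v)$ gives $\|r_vr_v^\top-z_vz_v^\top\|_\Gamma\le2y_v+y_v^2$, and similarly for $r_v'$. By the triangle and Cauchy--Schwarz inequalities,
\[
\sum_v\|\Delta_v\|_\Gamma\le2\sum_v(y_v+y_v')+2K\le2\sqrt{2d\cdot2K}+2K.\qedhere
\]
\end{proof}

\subsection{Upper Bounds}\label{app:ub}

Assume that $\Sigma$ is $t$-accurate with $t\le1/5$. We prove the deterministic bounds
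\begin{equation}\label{eq:goal}
\ex(\wh P)\lesssim dt\quad(k\ge0),\qquad\qquad\ex(\wh P)\lesssim\frac{d^2t^2}{k\wedge d}\quad(k\ge1).
\end{equation}
Theorem~\ref{thm:ub} follows from Lemma~\ref{lem:conc} with $t^2=c\,\eps(k\wedge d+\eps)/d^2$ for a small constant $c$. Use the first bound if $\eps\ge k\wedge d$, and the second otherwise.

\subsubsection{No Extra Edges}

This case is essentially known \cite{WGTAB24,GKS24}. We include it because the other cases use the same estimates. Let $T^*$ be a best tree for $P$, let $\Theta^*=\wh\Theta_{T^*}$ be its empirical fit, and put
\[
h=\wh L(\Theta^*)-\wh L(\Theta_0)\ge0,\qquad \xi=L_\Sigma(\Theta_0)-L_\Sigma(\Theta^*).
\]
Thus $\xi$ is the cost of selecting $\wh T$ instead of $T^*$. By \eqref{eq:change}, \eqref{eq:mle} and Lemma~\ref{lem:local}(i),(iii),
\begin{equation}\label{eq:xi}
\xi=-h+\tfrac12\ip{\hS-\Sigma}{\Theta^*-\Theta_0}\le2dt.
\end{equation}
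A tree density factors as $\prod_ep_e/\prod_vp_v^{\deg v-1}$ in terms of its marginals. With \eqref{eq:phi}, this gives
\[
\ex\big(\N(0,(\Theta^*)^{-1})\big)=\sum_{e\in T^*}\kl{\Sigma_e}{\hS_e}-\sum_v(\deg v-1)\kl{\Sigma_{vv}}{\hS_{vv}}\le dt^2.
\]
Therefore any output $\wh P=\N(0,\wh\Theta^{-1})$ satisfies
\begin{equation}\label{eq:split}
\ex(\wh P)\le dt^2+\xi+\big(L_\Sigma(\wh\Theta)-L_\Sigma(\Theta_0)\big).
\end{equation}
For $k=0$ the last term vanishes, and \eqref{eq:goal} follows from \eqref{eq:xi}.

\subsubsection{One Extra Edge}

Let $g=\wh L(\Theta_0)-\wh L(\wh\Theta)\ge0$ be the gain of Algorithm~\ref{alg:one}.

\begin{lemma}\label{lem:swap}
Let $\wh T-f+e$ be a tree and $\Delta=J_e-J_f$. Let $s$ be the step chosen for this swap, and let $h_\Delta=\wh L(\Theta_0+\Delta)-\wh L(\Theta_0)\ge0$. Then
\[
s\|\Delta\|_{\hS}\le48\sqrt g\qquad\text{and}\qquad\|\Delta\|_{\hS}\le96\sqrt g+48\sqrt{h_\Delta}.
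\]
\end{lemma}
\begin{proof}
Since $\|\Delta\|_{\hS}\le4$, we may assume $g\le1/16$. Let $\Gamma=\Theta_0^{-1}$. Every candidate in step 2(a) gains at most $g$, so Lemma~\ref{lem:fit} gives $\hS_{e'}\preceq2\Gamma_{e'}$ for every pair $e'$.

The nodes of $S=e\cup f$ lie on the path in $\wh T$ between the ends of $e$, so they form a Markov chain under $\N(0,\Gamma)$. Hence $\Gamma_S^{-1}=\sum_{i=1}^{|S|}w_iw_i^\top$, where each $w_i$ has at most two nonzero entries and $w_i^\top\Gamma_Sw_i=1$. It follows that $\tr(\Gamma_S^{-1}\hS_S)\le8$, and so $\hS_S\preceq8\Gamma_S$.

Let $\nu_i>-1$ be the eigenvalues of $\Gamma_S\Delta_S$, and let $\nu=\sum_i|\nu_i|$. By Lemma~\ref{lem:local}(ii),
\[
\|\Delta\|_{\hS}\le\min\{4,8\nu\}\le\frac{12\nu}{1+\nu}.
\]
For $u\in[0,1]$, the function $\psi(u)=\wh L(\Theta_0+u\Delta)$ satisfies
\[
\psi''(u)=\frac12\sum_i\frac{\nu_i^2}{(1+u\nu_i)^2}\ge\frac{\nu^2}{8(1+\nu)^2}\ge\frac{2\|\Delta\|_{\hS}^2}{48^2}.
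\]
As $s$ minimizes $\psi$ on $[0,1]$, we get $|u-s|\,\|\Delta\|_{\hS}\le48\sqrt{\psi(u)-\psi(s)}$. Apply this at $u=0$ and $u=1$, using $\psi(0)-\psi(s)\le g$ and $\psi(1)-\psi(s)\le g+h_\Delta$. The first inequality is the first claim, and their sum gives the second.
\end{proof}

By Brualdi's exchange theorem \cite{Bru69}, used in a similar way in \cite{BGPV21,WGTAB24}, the edges $e_i$ of $T^*\setminus\wh T$ can be paired with the edges $f_i$ of $\wh T\setminus T^*$ so that each $\wh T-f_i+e_i$ is a tree. Let $\Delta_i=J_{e_i}-J_{f_i}$ and $h_i=h_{\Delta_i}$. Then $\Theta^*-\Theta_0=\sum_i\Delta_i$. Also $h=\sum_ih_i$, because $\wh L(\wh\Theta_T)$ is a constant minus the sum of the empirical mutual informations on $T$. By \eqref{eq:xi} and Lemmas~\ref{lem:local} and~\ref{lem:swap},
\[
\xi\le\sum_i\big(-h_i+24t\sqrt{h_i}+48t\sqrt g\big)\le144dt^2+48dt\sqrt g.
\]
The update $\wh\Theta-\Theta_0$ is local. By Lemma~\ref{lem:fit} or Lemma~\ref{lem:swap}, according to its type, $\|\wh\Theta-\Theta_0\|_{\hS}\le48\sqrt g+2g$. So \eqref{eq:change} gives
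\[
L_\Sigma(\wh\Theta)-L_\Sigma(\Theta_0)\le-\tfrac45g+24t\sqrt g\le180t^2.
\]
Together with \eqref{eq:xi} and \eqref{eq:split}, the last bound shows that $\ex(\wh P)\lesssim dt$. Keeping the term $-\frac45g$ instead, we obtain
\[
\ex(\wh P)\le145dt^2+54dt\sqrt g-\tfrac45g\lesssim d^2t^2.
\]
This proves \eqref{eq:goal} for $1\le k\le5$.

\subsubsection{Many Extra Edges}

In Algorithm~\ref{alg:many}, let $U_j=\Theta_j-\Theta_{j-1}$, $g_j=\wh L(\Theta_{j-1})-\wh L(\Theta_j)$ and $\bar g=\frac1m\sum_jg_j$. By Lemma~\ref{lem:fit} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:updates}
\sum_{j=1}^m\|U_j\|_{\hS}\le m\big(6\sqrt{\bar g}+2\bar g\big).
\end{equation}

\begin{lemma}[The gain controls the selection error]\label{lem:control}
We have $\xi\le7dt^2+60dt\sqrt{\bar g}$.
\end{lemma}
\begin{proof}
If $\bar g>1/400$, this follows from \eqref{eq:xi}. Otherwise put $\gamma=4\sqrt{\bar g}\le1/5$, choose $j$ with $g_j\le\bar g$, and let $\Gamma=\Theta_{j-1}^{-1}$. Round $j$ chose the set with the largest gain, so $\Gamma$ is $\gamma$-accurate by Lemma~\ref{lem:fit}.

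We first show that $\Gamma$ is close to the Chow-Liu model. By \eqref{eq:change}, Lemma~\ref{lem:local}(i), \eqref{eq:updates} and $m\le d$,
\begin{align*}
\kl\Gamma{\Theta_0^{-1}}=L_\Gamma(\Theta_0)-L_\Gamma(\Theta_{j-1})
&=\sum_{i<j}\Big(g_i-\tfrac12\ip{\Gamma-\hS}{U_i}\Big)\\
&\le m\bar g+\tfrac\gamma2m\big(6\sqrt{\bar g}+2\bar g\big)=(13+\gamma)m\bar g\le d\gamma^2.
\end{align*}

Next we bound its divergence from the best tree. Apply Lemma~\ref{lem:two} to $\Theta_0$, $\Theta^*$ and $\Gamma$, with $K$ and $\Delta_v$ as defined there. Let $A=\sum_v\|\Delta_v\|_{\hS}$. Since $\hS_S\preceq\frac54\Gamma_S$ whenever $|S|\le4$, Lemma~\ref{lem:local}(ii) gives
\begin{equation}\label{eq:A}
A\le5\sqrt{dK}+\tfrac52K.
\end{equation}
On the other hand, \eqref{eq:change} and the $\gamma$-accuracy of $\Gamma$ bound $K$ in terms of $A$:
\[
K=2\kl\Gamma{\Theta_0^{-1}}+L_\Gamma(\Theta^*)-L_\Gamma(\Theta_0)\le2d\gamma^2+h+\tfrac\gamma2A.
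\]
By \eqref{eq:A}, $\frac\gamma2A\le\frac52\gamma\sqrt{dK}+\frac14K\le\frac{25}4d\gamma^2+\frac12K$. Therefore $K\le2h+17d\gamma^2$.

Finally, by \eqref{eq:xi}, the $t$-accuracy of $\Sigma$ and \eqref{eq:A},
\[
\xi\le-h+\tfrac t2A\le-h+\tfrac52t\sqrt{2dh}+\tfrac52th+\tfrac52\sqrt{17}\,dt\gamma+\tfrac{85}4dt\gamma^2.
\]
The second term is at most $\frac h2+\frac{25}4dt^2$, and the third is at most $\frac h2$. The last two sum to at most $15dt\gamma=60dt\sqrt{\bar g}$.
\end{proof}

By \eqref{eq:change}, \eqref{eq:updates} and $t\le1/5$,
\[
L_\Sigma(\Theta_m)-L_\Sigma(\Theta_0)\le-\tfrac45m\bar g+3mt\sqrt{\bar g}\le3mt^2.
\]
Together with \eqref{eq:xi} and \eqref{eq:split}, the last bound shows that $\ex(\wh P)\lesssim dt$. Keeping the term $-\frac45m\bar g$ and using Lemma~\ref{lem:control}, we obtain
\[
\ex(\wh P)\le8dt^2+63dt\sqrt{\bar g}-\tfrac45m\bar g\le1250\,\frac{d^2t^2}m.
\]
Since $m\ge(k\wedge d)/12$, this proves \eqref{eq:goal} for $k\ge6$ and completes the proof of Theorem~\ref{thm:ub}.\qed

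\subsection{Lower Bounds}\label{app:lb}

\subsubsection{Construction}

Set
\[
a=\min\{d,\,2^{13}(k+\eps)\},\qquad\lambda=a/d,\qquad x=\sqrt{128\,\eps/a}.
\]
Since $a\ge2^{13}\eps$, we have $x\le1/8$. Let $\iota=-\frac12\log(1-x^2)\le x^2$.

For a permutation $\pi$ of $[d]$, let $H_\pi$ be the path that joins $u$ and $v$ when $|\pi(u)-\pi(v)|=1$. Let $(C_\pi)_{uv}=x^{|\pi(u)-\pi(v)|}$. This is the covariance of a Markov chain on $H_\pi$. Its determinant is $(1-x^2)^{d-1}$, and its inverse equals $-x/(1-x^2)$ on the edges of $H_\pi$. Summing geometric series gives
\begin{equation}\label{eq:C}
\|C_\pi-I\|_{\mathrm{op}}\le\frac{2x}{1-x}\le\frac27,\qquad\|C_\pi-I\|_F^2\le\frac{2dx^2}{1-x^2}.
\end{equation}
Let $M=(1-x)I+x\mathbf 1\mathbf 1^\top$. The hard distributions are
\[
P_\pi=\N(0,\Sigma_\pi),\qquad\Sigma_\pi=(1-\lambda)M+\lambda C_\pi.
\]

\begin{fact}[{\cite[Theorem 1.1]{CS18}}]\label{fact:cs}
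For every graph $G$ and every $x\in[0,1)$, there is a positive definite matrix with unit diagonal, with entry $x$ on each edge of $G$, and with determinant at least $(1-x^2)^{|G|}$.
\end{fact}

\begin{lemma}\label{lem:reduce}
Let $Q=\N(0,\Theta^{-1})$ belong to $\mathcal M_k$ or be a Bayesian network with at most $d-1+k$ edges. If $\ex(Q)\le\eps$ when $P=P_\pi$, then
\begin{equation}\label{eq:good}
\kl{C_\pi}{\Theta^{-1}}\le dx^2/64.
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be the graph of $Q$. We claim that $L_M(\Theta)\ge d/2-|G|\iota$.

In the undirected case, let $M'$ be the matrix from Fact~\ref{fact:cs}. It agrees with $M$ on the support of $\Theta$, so \eqref{eq:loss} gives $L_M(\Theta)=L_{M'}(\Theta)\ge\frac12(d+\log\det M')$. This proves the claim.

In the directed case, minimizing over the regression coefficients and noise variances gives
\[
L_M(\Theta)\ge\tfrac12\sum_v\big(1+\log\operatorname{Var}(X_v\mid X_{\mathrm{pa}(v)})\big),\qquad X\sim\N(0,M),
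\]
where $\mathrm{pa}(v)$ is the parent set of $v$. The partial correlation of two coordinates of $X$ given $j$ others is $x/(1+jx)\le x$. So the conditional variance is at least $(1-x^2)^{|\mathrm{pa}(v)|}$, and the claim follows again.

The matrices $\Sigma_\pi$ and $C_\pi$ agree on the diagonal and on $H_\pi$. Under $\Sigma_\pi$, the tree model with precision $C_\pi^{-1}$ therefore has loss $\ell=L_{C_\pi}(C_\pi^{-1})=d/2-(d-1)\iota$. Hence
\[
\eps\ge L_{\Sigma_\pi}(\Theta)-\ell
=(1-\lambda)\big(L_M(\Theta)-\ell\big)+\lambda\big(L_{C_\pi}(\Theta)-\ell\big)
\ge-(1-\lambda)kx^2+\lambda\kl{C_\pi}{\Theta^{-1}}.
\]
Either $\lambda=1$ or $k\le2^{-13}a$, so $(1-\lambda)k\le a/128$. Since $\eps=ax^2/128$ and $\lambda=a/d$, we obtain \eqref{eq:good}.
\end{proof}

\subsubsection{Separation}

The next lemma shows that \eqref{eq:good} determines most of the path. See \cite{JL15} for related bounds on the cost of missing edges in general graphs.

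\begin{lemma}\label{lem:sep}
Let $\Theta\succ0$.
\begin{enumerate}
\item[(i)] If $\Theta$ vanishes on $r$ edges of $H_\pi$, then $\kl{C_\pi}{\Theta^{-1}}\ge rx^2/8$.
\item[(ii)] If $|H_\pi\setminus H_{\pi'}|=r$, then $\kl{C_\pi}{\Theta^{-1}}+\kl{C_{\pi'}}{\Theta^{-1}}\ge rx^2/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $F$ be the adjacency matrix of the $r$ edges, and let $B=-\frac x4C_\pi^{-1/2}FC_\pi^{-1/2}$. The entries of $C_\pi^{-1}$ give $\tr B\ge rx^2/2$. By \eqref{eq:C}, $\|B\|_{\mathrm{op}}<1/2$ and $\|B\|_F^2\le(x/4)^2(7/5)^2\cdot2r\le rx^2/4$. Replacing $C_\pi$ by $C_\pi-\frac x4F\succ0$ does not change the loss of $\Theta$. By \eqref{eq:loss} and \eqref{eq:phi},
\[
\kl{C_\pi}{\Theta^{-1}}\ge\tfrac12\log\det(I+B)\ge\tfrac12\big(\tr B-\|B\|_F^2\big)\ge rx^2/8.
\]

(ii) Let $\bar C=\frac12(C_\pi+C_{\pi'})$ and $B=\frac12\bar C^{-1/2}(C_\pi-C_{\pi'})\bar C^{-1/2}$. The sum of the two divergences is minimized at $\Theta=\bar C^{-1}$, where it equals $-\frac12\log\det(I-B^2)\ge\frac12\|B\|_F^2$. At least $4r$ entries of $C_\pi-C_{\pi'}$ have absolute value at least $x-x^2\ge7x/8$. Since $\bar C\preceq\frac97I$, we get $\|B\|_F^2\ge(7/9)^2(7/8)^2rx^2\ge rx^2/4$.
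\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lb}}

Draw $\pi$ uniformly at random and run the estimator on samples from $P_\pi$. From its output we construct a graph $\wh G$ with at most $2d$ edges such that success implies $|H_\pi\cap\wh G|\ge d/2$.

For task (c), $\wh G$ is the output itself. On success it misses at most $d/8$ edges of $H_\pi$, by Lemmas~\ref{lem:reduce} and~\ref{lem:sep}(i). For tasks (a) and (b), let $\wh G=H_{\pi'}$, where $\pi'$ is the first permutation for which the output satisfies \eqref{eq:good}. If there is none, let $\wh G$ be empty. On success $\pi$ satisfies \eqref{eq:good}, so $\pi'$ exists, and $\wh G$ misses at most $d/4$ edges of $H_\pi$ by Lemma~\ref{lem:sep}(ii).

Now fix a graph $G$ with at most $2d$ edges. There are at most $4^d$ ways to choose $\lceil d/2\rceil$ of its edges. If the chosen edges lie on a spanning path, they split $[d]$ into $\lfloor d/2\rfloor$ subpaths, counting single nodes. These can be ordered and oriented in at most $2^{d/2}\lfloor d/2\rfloor!$ ways. Hence
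\[
\Pr\big(|H_\pi\cap G|\ge d/2\big)\le\frac{4^d\,2^{d/2}\,\lfloor d/2\rfloor!}{d!}\le\Big(\frac{64}d\Big)^{d/2}.
\]
The event $|H_\pi\cap\wh G|\ge d/2$ thus has probability at least $2/3$ under the joint law of $(\pi,\wh G)$, and at most $(64/d)^{d/2}$ under the product of the marginals. Applying the data processing inequality to this event gives the Fano-type bound
\[
I\big(\pi;X^{(1)},\dots,X^{(n)}\big)\ge\frac d3\log\frac d{64}-\log2\gtrsim d\log d,
\]
where the last step uses $d\ge128$.

For an upper bound on the mutual information, let $\Sigma_0=(1-\lambda)M+\lambda I\succeq\frac78I$. Then $\Sigma_\pi-\Sigma_0=\lambda(C_\pi-I)$. By \eqref{eq:C}, the matrix $B=\Sigma_0^{-1/2}(\Sigma_\pi-\Sigma_0)\Sigma_0^{-1/2}$ has operator norm less than $1/2$. So \eqref{eq:phi} and \eqref{eq:C} give
\[
\kl{\Sigma_\pi}{\Sigma_0}\le\tfrac12\|B\|_F^2\le2\lambda^2x^2d=\frac{256\,\eps a}d.
\]
The mutual information is at most $n\max_\pi\kl{\Sigma_\pi}{\Sigma_0}$, and therefore $n\gtrsim d^2\log d/(\eps a)$. Since $a\le2^{13}(k\wedge d+\eps)$, the theorem follows.\qed

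\end{document}
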